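\documentclass[a4paper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\E{{\mathscr E}}
\def\P{{\mathscr P}}
\def\M{{\mathscr M}}
\def\W{{\mathscr W}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Which time averages of a controlled heat trajectory can be prescribed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the heat equation in a smooth bounded domain, controlled from a non-dense open set, and ask for which weights $\varphi\in L^2(0,T)$ the final state and the average $\int_0^T\varphi(T-t)y(t)\,dt$ can be approximately prescribed together. We prove that, for every control set, this is possible unless $F(-\partial_t)\varphi=0$ for some non-zero entire function $F$ of order at most $1/2$. We then attach to each weight a length $\ell(\varphi)$, independent of the geometry. The problem is not solvable if $2\ell(\varphi)$ is less than the time of approximate controllability of the \emph{wave} equation, and it is solvable if $2\ell(\varphi)$ exceeds its time of exact controllability. For two classes of weights the answer is complete in every geometry. A weight that solves a linear differential equation with polynomial coefficients on some subinterval is admissible if and only if it is not an exponential polynomial. A weight of period less than $T$ is admissible if and only if $\sum|n|^{-1/2}$ diverges over its non-zero Fourier modes.
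\end{abstract}

\section{Introduction}

This article deals with the controlled heat equation
\begin{equation}\label{Heat}
y'+Ay=\chi_\omega u\quad\hbox{for }t\in(0,T),\qquad y(0)=y_0,
\end{equation}
and with the weighted time averages
$$
\overline y_\varphi=\int_0^T\varphi(T-t)\,y(t)\,dt
$$
of its trajectories. We work under the following hypotheses:
\begin{itemize}
\item[(H1)] $\Omega\subset\R^d$ is a smooth bounded connected open set, and $A=-\Delta$ on $H=L^2(\Omega)$, with $\mathscr D(A)=H^2\cap H^1_0(\Omega)$.
\item[(H2)] $\omega\subset\Omega$ is open, non-empty and not dense in $\Omega$, and $u\in L^2(0,T;L^2(\omega))$.
\item[(H3)] $T>0$, and $\varphi\in L^2(0,T)$ is real and non-zero.
\end{itemize}
Our question is the following one.

\smallskip\noindent
{\bf Approximate control of the final state and of the average:} For which $\varphi$ is it true that, for all $y_0,y_1,y_2\in H$ and $\varepsilon>0$, some control achieves
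$$
\|y(T)-y_1\|_H+\|\overline y_\varphi-y_2\|_H\le\varepsilon\ ?
$$
Such a weight will be called \emph{admissible}.
\smallskip

Prescribing $\overline y_\varphi$ is a linear projection constraint in the sense of Ervedoza \cite{Erv}, for the infinite dimensional space $\W=\{\varphi(T-\cdot)w,\ w\in H\}$. If $y_0=0$ and
\begin{equation}\label{Adj}
z'+Az=\varphi(t)w\quad\hbox{for }t\in(0,T),\qquad z(0)=z_0,
\end{equation}
then $\int_\Omega(y(T)z_0+\overline y_\varphi w)=\int_0^T\!\int_\omega u(t)z(T-t)$. Admissibility is thus equivalent to the unique continuation property of \cite[Theorem 2.4]{Erv}, which here reads
\begin{equation}\label{UC}\tag{UC}
\hbox{if }z_0,w\in H\hbox{ and the solution of \eqref{Adj} vanishes in }(0,T)\times\omega,\hbox{ then }z_0=w=0.
\end{equation}
By the usual unique continuation for the heat equation, a counterexample to \eqref{UC} has $w\neq0$.

In \cite{Erv}, properties of this kind are checked for the heat equation when the elements of $\W$ are determined by their restrictions to $\omega$ (Section 5.2), or when the time factors are exponentials and the spatial profiles are suitably restricted (Theorem 5.2). Neither applies when the profile $w$ is free. In fact $\varphi(t)=e^{-\lambda t}$ is never admissible, as $z=e^{-\lambda t}\psi$ with $\psi\in C_c^\infty(\Omega\setminus\overline\omega)$ shows. For $\varphi=1$, this reflects the identity $A\overline y_\varphi=y_0-y(T)$ outside $\omega$.

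Property \eqref{UC} is also an inverse source problem with unknown initial state. If $z_0=0$ is given, every non-zero $\varphi$ yields uniqueness, see \cite[Theorem 2.2]{KLY}. Unknown initial states are allowed in \cite{LSY,Jan}, for time-fractional equations of non-integer order and sources that have been switched off. Exponential time factors are studied in \cite{Den}. Averages like $\overline y_\varphi$ also appear in the control of equations with memory \cite{CZZ}, where they are handled with moving control sets. We are not aware of an earlier description of the weights for which \eqref{UC} holds.

\medskip
Our answer is expressed through a relation that involves $\varphi$ only:
\begin{equation}\label{Rel}
F(\lambda)\int_0^Te^{\lambda t}\varphi(t)\,dt=e^{\lambda T}G_T(\lambda)-G_0(\lambda)\quad\hbox{for }\lambda\in\C,\qquad\hbox{with }F\not\equiv0.
\end{equation}
We say that \eqref{Rel} has a solution in a class of entire functions if it holds for some $F,G_0,G_T$ in that class. Let $\E$ be the class of entire functions such that $|F(\lambda)|\le Ce^{C\sqrt{|\lambda|}}$ for some $C$. For $F=\sum F_n\lambda^n\in\E$, we write $F(-\partial_t)\varphi=0$ if $\int_0^T\varphi\sum F_n\chi^{(n)}=0$ for every function $\chi$ of Gevrey order $3/2$ with compact support in $(0,T)$.

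\begin{theorem}[Arbitrary control sets]\label{Thm-Any}
Assume (H1)--(H3). If $\varphi$ is not admissible, then \eqref{Rel} has a solution in $\E$, and $F(-\partial_t)\varphi=0$. Moreover, $F$, $G_0$ and $G_T$ can be taken $O(e^{\rho\sqrt{|\lambda|}})$, where $\rho$ depends only on $(\Omega,\omega)$.
\end{theorem}

The function $F$ has $O(\sqrt r)$ zeros in the disc of radius $r$. The exceptional weights are therefore as sparse as a one-dimensional spectrum, whatever the dimension and however small $\omega$ is.

For the exceptional weights, the geometry matters. Given $a>0$, let $\P_a\subset\E$ be the class of entire functions such that, for some $C$ and $N$,
$$
|F(k^2)|\le C(1+|k|)^Ne^{a|\Im k|}\quad\hbox{for }k\in\C,
$$
and define
$$
\ell(\varphi)=\inf\{a>0:\ \eqref{Rel}\hbox{ has a solution in }\P_a\}\in[0,\infty].
$$
As in \cite[Section 5.1]{Erv}, we use two critical times of the wave equation controlled from $\omega$. The time of approximate controllability is $T_{AC}=2\sup_{x\in\Omega}d(x,\omega)>0$, where $d$ is the geodesic distance in $\Omega$. The infimum of the times of exact controllability is $T_{EC}\in[T_{AC},\infty]$. It is finite under the geometric control condition \cite{BLR}.

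\begin{theorem}[Geometric conditions]\label{Thm-Geom}
Assume (H1)--(H3).
\begin{itemize}
\item[(i)] If $2\ell(\varphi)<T_{AC}$, then $\varphi$ is not admissible.
\item[(ii)] If $2\ell(\varphi)>T_{EC}$, then $\varphi$ is admissible.
\end{itemize}
\end{theorem}

When $T_{AC}=T_{EC}$, this settles the question for all weights, apart from the equality case. That happens if $\Omega$ and $\omega$ are intervals, or if $\Omega\setminus\omega$ is a closed ball. Whenever $T_{EC}<\infty$, a weight is admissible in all the dilated geometries $(r\Omega,r\omega)$, $r>0$, if and only if $\ell(\varphi)=\infty$, and in none of them if and only if $\ell(\varphi)=0$. For general weights, the range $T_{AC}\le2\ell(\varphi)\le T_{EC}$ remains open.

The length $\ell(\varphi)$ measures the density of the frequencies of $\varphi$. For a set $\Lambda\subset\C$ with multiplicities, put
$$
R(\Lambda)=\inf\{a>0:\hbox{ some }F\in\P_a\setminus\{0\}\hbox{ vanishes on }\Lambda\}.
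$$
For discrete $\Lambda\subset(0,\infty)$, this is the completeness radius of $\{e^{\pm i\sqrt\lambda s}\}_{\lambda\in\Lambda}$, which equals $\pi$ times the exterior Beurling--Malliavin density of $\pm\sqrt\Lambda$ \cite{BM67}. In particular, $R(\{k_j^2\}_{j\geq1})=a$ when $k_j=\pi j/a+O(1)$.

\begin{proposition}\label{Prop-Length}
Assume (H3). If \eqref{Rel} has a solution in $\E$, the meromorphic function $G_0/F$ depends only on $\varphi$. Let $\Lambda(\varphi)$ be its set of poles, with multiplicities. If $\ell(\varphi)<\infty$, then $\ell(\varphi)=R(\Lambda(\varphi))$.
\end{proposition}

Section \ref{Sec-Ex} gives explicit criteria. The first two hold in every geometry satisfying (H1)--(H2).
\begin{itemize}
\item If $\varphi$ solves a linear differential equation with polynomial coefficients on some subinterval, it is admissible if and only if it is not an exponential polynomial on $(0,T)$ (Theorem \ref{Thm-ODE}).
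\item If $\varphi$ has a period less than $T$ and Fourier coefficients $c_n$, it is admissible if and only if $\sum_{n\ne0,\,c_n\neq0}|n|^{-1/2}=\infty$ (Theorem \ref{Thm-Per}).
\item The weight $\sum_{j\ge1}j^{-2}e^{-\pi^2j^2t/a^2}$ is not admissible if $2a<T_{AC}$. It is admissible if $2a>T_{AC}$, provided that $T_{EC}<\infty$ or that a non-resonance condition holds (Theorem \ref{Thm-Lap}).
\end{itemize}

The main tool is an entire family of solutions of the Helmholtz equation outside $\omega$, of order at most $1/2$. It plays, for an arbitrary control set, the role that generating functions play on intervals and cylinders in the flatness method \cite{MRR}. We build it by a dyadic induction inspired by \cite{LR}, with powers of $\lambda$ in place of time intervals. The passage from waves to heat goes back to Russell \cite{Rus}, and our use of the finite speed of propagation follows \cite{CGT}. The quotient $G_0/F$ is an analogue of the Carleman transform of a mean periodic function \cite{Kah}.

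\medskip\noindent
{\bf Outline.} Section \ref{Sec-Any} proves Theorem \ref{Thm-Any}, and Section \ref{Sec-Geom} proves Theorem \ref{Thm-Geom} and Proposition \ref{Prop-Length}. Section \ref{Sec-Ex} contains the examples, and Section \ref{Sec-Further} some comments.

\section{Arbitrary control sets: Proof of Theorem \ref{Thm-Any}}\label{Sec-Any}

Since $\varphi$ is real, we may allow complex data in \eqref{UC}. We write $(v,h)=\int_\Omega vh$, without conjugation, and extend the elements of $L^2(\omega)$ by zero. We fix a real orthonormal basis $(e_j)$ with $Ae_j=\mu_je_j$ and $0<\mu_1<\mu_2\le\cdots$. Eigenfunctions are analytic in $\Omega$, so they cannot vanish on a non-empty open set.

\subsection{Main steps of the proof of Theorem \ref{Thm-Any}}

We first solve a moment problem, and then use its solution to test equation \eqref{Adj}.

\begin{lemma}\label{Lem-Moment}
There is $\rho_0=\rho_0(\Omega,\omega)$ such that, for every $i$, some entire function $f:\C\to L^2(\omega)$ satisfies $\|f(\lambda)\|\le Ce^{\rho_0\sqrt{|\lambda|}}$ and
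\begin{equation}\label{Moment}
(f(\mu_j),e_j)=\delta_{ij}\quad\hbox{for all }j.
\end{equation}
\end{lemma}

\begin{lemma}\label{Lem-Test}
Let $z$ solve \eqref{Adj} and vanish in $(0,T)\times\omega$, with $(w,e_i)\ne0$. Let $f:\C\to L^2(\omega)$ be entire and satisfy \eqref{Moment}. Then \eqref{Rel} holds with entire functions such that
$$
|F(\lambda)|+|G_0(\lambda)|+|G_T(\lambda)|\le C(1+|\lambda|)\max_{|\zeta-\lambda|\le3}\|f(\zeta)\|.
$$
\end{lemma}

\begin{lemma}\label{Lem-ODE}
If $(F,G_0,G_T)$ solves \eqref{Rel} in $\E$, then $F(-\partial_t)\varphi=0$.
\end{lemma}

A counterexample to \eqref{UC} has $(w,e_i)\neq0$ for some $i$. The three lemmas therefore give Theorem \ref{Thm-Any}, with $\rho=\rho_0+1$.

\subsection{Proof of Lemma \ref{Lem-Moment}}

By the spectral inequality \cite{LR,LZ}, there is $K>0$ such that $\|v\|_H\le e^{Kr}\|v\|_{L^2(\omega)}$ for all $r\ge1$ and $v\in\operatorname{Span}\{e_j:\mu_j\le r^2\}$. By duality, for any numbers $(b_j)_{\mu_j\le r^2}$ there is $g\in L^2(\omega)$ with
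\begin{equation}\label{LRdual}
(g,e_j)=b_j\quad\hbox{for }\mu_j\le r^2,\qquad\|g\|\le e^{Kr}\|b\|_{\ell^2}.
\end{equation}
Set $J_0=\{j:\mu_j\le4\}$ and $p_0=1$, and for $n\ge1$,
$$
J_n=\{j:4^n<\mu_j\le4^{n+1}\},\qquad p_n(\lambda)=(\lambda/4^n)^{2^n}.
$$
Using \eqref{LRdual} with $r=2^{n+1}$, we choose $g_0,g_1,\dots$ successively so that
\begin{align*}
(g_n,e_j)&=0&&\hbox{for }j\in J_0\cup\dots\cup J_{n-1},\\
p_n(\mu_j)(g_n,e_j)&=\delta_{ij}-\sum_{m<n}p_m(\mu_j)(g_m,e_j)&&\hbox{for }j\in J_n.
\end{align*}
For $j\in J_n$ and $m<n$, we have $p_n(\mu_j)\ge1$ and $p_m(\mu_j)\le4^{(n+1-m)2^m}\le4^{2^n}$. Bessel's inequality then gives
$$
\|g_n\|\le e^{K2^{n+1}}\Big(1+4^{2^n}\sum_{m<n}\|g_m\|\Big).
$$
Put $B=8e^{2K}$ and $s_n=1+\sum_{m\le n}\|g_m\|$, with $s_{-1}=1$. Then $s_n\le B^{2^n}s_{n-1}$, so $\|g_n\|\le s_n\le B^{2^{n+1}}$. Writing $N=2^n$ and using $(2N)!\le4^NN^{2N}$, we obtain
$$
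\sum_{n\ge1}|p_n(\lambda)|\,\|g_n\|\le\sum_{N\ge1}\frac{(B^2|\lambda|)^N}{N^{2N}}\le\sum_{N\geq1}\frac{(4B^2|\lambda|)^N}{(2N)!}\le e^{2B\sqrt{|\lambda|}}.
$$
Hence $f=\sum_{n\ge0}p_ng_n$ is entire and has the required growth, with $\rho_0=2B$. For $j\in J_n$, the terms of index larger than $n$ are orthogonal to $e_j$, so \eqref{Moment} holds by the choice of $g_n$. \qed

\subsection{Proof of Lemma \ref{Lem-Test}}

Consider the $\mathscr D(A)$-valued meromorphic function
$$
h(\lambda)=(\mu_i-\lambda)(A-\lambda)^{-1}f(\lambda).
$$
If $\mu$ is an eigenvalue with eigenprojection $\Pi_\mu$, then $(A-\lambda)^{-1}-\Pi_\mu/(\mu-\lambda)$ is holomorphic near $\mu$. By \eqref{Moment}, $\Pi_\mu f(\mu)$ equals $0$ if $\mu\ne\mu_i$, and $e_i$ if $\mu=\mu_i$. Thus $h$ is entire and $h(\mu_i)=e_i$.

Since $A$ is self-adjoint, $|\Im\lambda|\,\|h(\lambda)\|\le|\mu_i-\lambda|\,\|f(\lambda)\|$. This implies
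\begin{equation}\label{Bound-h}
\|h(\lambda)\|\le\max_{|\zeta-\lambda|\le3}|\mu_i-\zeta|\,\|f(\zeta)\|
\end{equation}
when $|\Im\lambda|\ge1$. When $|\Im\lambda|<1$, set $x=\Re\lambda$ and $q(\zeta)=(\zeta-x)^2-4$. Then $|q(\lambda)|\ge4$, and $|q(\zeta)|=4|\Im\zeta|$ on the circle $|\zeta-x|=2$. The maximum principle for $qh$ gives \eqref{Bound-h} in this case too.

Now $(A-\lambda)h(\lambda)$ belongs to $L^2(\omega)$ and $z$ vanishes in $\omega$, so that
$$
\frac d{dt}\Big(e^{\lambda t}(z(t),h(\lambda))\Big)=e^{\lambda t}\varphi(t)\,(w,h(\lambda)).
$$
Integrating in time yields \eqref{Rel} with $F=(w,h)$, $G_0=(z_0,h)$ and $G_T=(z(T),h)$. Finally, $F(\mu_i)=(w,e_i)\ne0$. \qed

\subsection{Proof of Lemma \ref{Lem-ODE}}

A compactly supported function $\chi$ of Gevrey order $3/2$ satisfies $|\hat\chi(\xi)|\le Ce^{-c|\xi|^{2/3}}$. If $Q=\sum Q_n\lambda^n\in\E$, Cauchy's estimates give $\sum|Q_n||\xi|^n\le Ce^{C\sqrt{|\xi|}}$. Hence
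$$
\sum_nQ_n\chi^{(n)}(t)=\frac1{2\pi}\int_\R Q(i\xi)e^{i\xi t}\hat\chi(\xi)\,d\xi,
$$
with uniform convergence. If $\chi$ is supported in $(0,T)$, this function vanishes at $t=0$ and $t=T$. We conclude by taking $\lambda=i\xi$ in \eqref{Rel} and integrating against $\hat\chi(\xi)$. \qed

\section{Geometric conditions: Proofs of Theorem \ref{Thm-Geom} and Proposition \ref{Prop-Length}}\label{Sec-Geom}

\subsection{Strategy}

For (ii), we solve \eqref{Moment} with a control for the wave equation. For (i), we substitute $A$ for $\lambda$ in \eqref{Rel}. We first collect the properties of $\P_a$ and $\E$ that we need.

If $|k^2-\tilde k^2|\le3$, one of $|k\pm\tilde k|$ is at most $\sqrt3$. The bound defining $\P_a$ is thus preserved, up to a constant, by taking maxima over discs of radius $3$ in the variable $\lambda$. Moreover, if $F(\lambda_0)=0$, the maximum principle on the unit disc centered at $\lambda_0$ gives
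\begin{equation}\label{Divide}
\left|\frac{F(\lambda)}{\lambda-\lambda_0}\right|\le\frac2{1+|\lambda-\lambda_0|}\max_{|\zeta-\lambda|\le2}|F(\zeta)|\quad\hbox{for }\lambda\in\C.
\end{equation}

\begin{lemma}\label{Lem-Gt}
If $(F,G_0,G_T)$ solves \eqref{Rel} in $\P_a$, or in $\E$, then for all $t\in[0,T]$ the function
$$
G_t(\lambda)=e^{-\lambda t}G_0(\lambda)+F(\lambda)\int_0^te^{-\lambda(t-s)}\varphi(s)\,ds
$$
belongs to the same class.
\end{lemma}

\begin{proof}
The definition gives the required bound for $\Re\lambda\ge0$. For $\Re\lambda\le0$, use \eqref{Rel} to write $G_t=e^{\lambda(T-t)}G_T-F\int_t^Te^{\lambda(s-t)}\varphi(s)\,ds$.
\end{proof}

\begin{lemma}\label{Lem-Speed}
Let $O_a=\{x\in\Omega:d(x,\omega)>a\}$. If $Q\in\P_a$ and $\psi\in C_c^\infty(O_a)$, then $Q(A)\psi=0$ in $\omega$.
\end{lemma}

\begin{proof}
By the Paley--Wiener--Schwartz theorem, $Q(k^2)=\langle q,\cos(sk)\rangle$ for a distribution $q$ in the variable $s$, supported in $[-a,a]$. The $H$-valued function $s\mapsto\cos(s\sqrt A)\psi$ is smooth, and $Q(A)\psi=\langle q,\cos(s\sqrt A)\psi\rangle$. By finite speed of propagation, $\cos(s\sqrt A)\psi$ vanishes in $\omega$ for $s$ in a neighborhood of $[-a,a]$.
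\end{proof}

\begin{lemma}\label{Lem-Field}
The field $\M$ of quotients of elements of $\E$ is stable under differentiation, and its entire elements belong to $\E$. If $m,\tilde m\in\M$ and $e^{\lambda s}m=e^{\lambda t}\tilde m$ with $s\ne t$, then $m=\tilde m=0$.
\end{lemma}

\begin{proof}
The ring $\E$ is stable under differentiation, hence so is $\M$. Every element of $\M$ has Nevanlinna characteristic $O(\sqrt r)$. For an entire function, this implies that it belongs to $\E$. In particular, $e^{\lambda(t-s)}\notin\M$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm-Geom}}

(i) Choose $a<T_{AC}/2$ such that \eqref{Rel} has a solution in $\P_a$. The open set $O_a$ is not empty.

We claim that $F(\mu_j)\neq0$ for some $j$. Otherwise, let $p$ be the order of vanishing of $F$ at $\mu_1$. By \eqref{Divide}, $Q=F/(\lambda-\mu_1)^p$ belongs to $\P_a$. Take $\psi\in C_c^\infty(O_a)$ with $(\psi,e_1)\neq0$. Then $Q(A)\psi=Q(\mu_1)(\psi,e_1)e_1$ does not vanish in $\omega$, which contradicts Lemma \ref{Lem-Speed}.

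Fix such a $j$, and take $\psi\in C_c^\infty(O_a)$ with $(\psi,e_j)\ne0$. Put $w=F(A)\psi\neq0$ and $z_0=G_0(A)\psi$. By Duhamel's formula, the solution of \eqref{Adj} is $z(t)=G_t(A)\psi$. It vanishes in $\omega$ by Lemmas \ref{Lem-Gt} and \ref{Lem-Speed}, so \eqref{UC} fails.

\smallskip
(ii) Choose $S$ with $T_{EC}<2S<2\ell(\varphi)$. The wave equation is observable on $(-S,S)$ in $L^2(\Omega)\times H^{-1}(\Omega)$. For the solutions that are even in time, this gives
\begin{equation}\label{Obs}
\|v\|_H^2\le C\int_0^S\|\cos(s\sqrt A)v\|_{L^2(\omega)}^2\,ds\quad\hbox{for }v\in H.
\end{equation}
For each $i$, there is therefore $g\in L^2(0,S;L^2(\omega))$ such that $(v,e_i)=\int_0^S(g(s),\cos(s\sqrt A)v)\,ds$ for all $v\in H$. The entire function
$$
f(\lambda)=\int_0^S\cos(s\sqrt\lambda)\,g(s)\,ds
$$
satisfies \eqref{Moment} and $\|f(k^2)\|\le Ce^{S|\Im k|}$. If \eqref{UC} failed, Lemma \ref{Lem-Test} would give a solution of \eqref{Rel} in $\P_S$, contradicting $S<\ell(\varphi)$. \qed

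\subsection{Proof of Proposition \ref{Prop-Length}}

Divide \eqref{Rel} by $F$. Lemma \ref{Lem-Field} then shows that $G_0/F$ and $G_T/F$ depend only on $\varphi$. They have the same poles, with the same orders, because the integral in \eqref{Rel} is entire. As $F$ vanishes on $\Lambda(\varphi)$, we get $\ell(\varphi)\ge R(\Lambda(\varphi))$.

For the converse, we use the Cartwright class, made of the entire functions $q$ of exponential type with $\int_\R(1+k^2)^{-1}\log^+|q(k)|\,dk<\infty$. We recall three facts.
\begin{itemize}
\item An entire quotient of Cartwright functions is a Cartwright function (Krein's theorem \cite{Lev}).
\item A non-zero even Cartwright function of type $\sigma$ has indicator $\sigma|\sin\theta|$, and the types of such functions add under multiplication \cite{Lev}.
\item If $q$ is a Cartwright function, there are non-zero entire functions $M$ of arbitrarily small exponential type such that $(1+|q|)M$ is bounded on $\R$ \cite{BM62}.
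\end{itemize}
Let $(F,G_0,G_T)$ solve \eqref{Rel} in some $\P_b$, and let $\tilde F\in\P_a\setminus\{0\}$ vanish on $\Lambda(\varphi)$. We regard all these as even functions of $k$, with $\lambda=k^2$. The functions $\tilde G_0=\tilde FG_0/F$ and $\tilde G_T=\tilde FG_T/F$ are entire, hence Cartwright, and they solve \eqref{Rel} together with $\tilde F$.

By \eqref{Rel}, we have $|G_0|\le C|F|+Ce^{-c|k|^2}$ on the ray $\arg k=3\pi/8$. The same bound holds for $G_T$ on the ray $\arg k=\pi/8$. So the types of $G_0$ and $G_T$ do not exceed that of $F$, and the types of $\tilde G_0$ and $\tilde G_T$ do not exceed $a$.

Given $\varepsilon>0$, take multipliers for $\tilde G_0$ and $\tilde G_T$ of type at most $\varepsilon/4$. Let $M$ be the product of these two functions and of their reflections under $k\mapsto-k$. Then $M\tilde F$, $M\tilde G_0$ and $M\tilde G_T$ are even, of type at most $a+\varepsilon$, and polynomially bounded on $\R$. By the Phragm\'en--Lindel\"of principle, they solve \eqref{Rel} in $\P_{a+\varepsilon}$. Thus $\ell(\varphi)\le a$. \qed

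\section{Examples}\label{Sec-Ex}

We assume (H1)--(H3) throughout this section.

\subsection{Example 1. Weights that locally solve a differential equation}

\begin{theorem}\label{Thm-ODE}
Assume that, on some subinterval of $(0,T)$, $\varphi$ is a smooth solution of
\begin{equation}\label{Holo}
\sum_{p,q}c_{pq}\,t^p\varphi^{(q)}(t)=0,
\end{equation}
where the sum is finite and the constants $c_{pq}$ are not all zero. Then $\varphi$ is admissible if and only if it is not an exponential polynomial on $(0,T)$, that is, a finite linear combination of functions $t^ne^{\lambda t}$ with $\lambda\in\C$.
\end{theorem}

For instance, the following weights are admissible for every control set: those that vanish on a subinterval, piecewise polynomials that are not polynomials, $e^{-t^2}$, $1/(1+t)$, and $t^\alpha$ for non-integer $\alpha>-1/2$.

\begin{proof}
An exponential polynomial satisfies $F(-\partial_t)\varphi=0$ for a non-zero polynomial $F$. Integrating by parts gives a polynomial solution of \eqref{Rel}. Thus $\ell(\varphi)=0$, and Theorem \ref{Thm-Geom}(i) applies.

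Conversely, assume that $\varphi$ is not admissible. Theorem \ref{Thm-Any} and Lemma \ref{Lem-Gt} provide functions $m_t=G_t/F\in\M$ such that
\begin{equation}\label{Local}
\Phi_{s,t}(\lambda):=\int_s^te^{\lambda r}\varphi(r)\,dr=e^{\lambda t}m_t(\lambda)-e^{\lambda s}m_s(\lambda)\quad\hbox{for }0\le s<t\le T.
\end{equation}
In particular, all the $m_t$ have the same poles, with the same orders.

Take $[s,t]$ inside the interval where \eqref{Holo} holds. Testing \eqref{Holo} against $r\mapsto e^{\lambda r}$ on $[s,t]$, we find polynomials $Q_s,Q_t$ with
$$
D\Phi_{s,t}=e^{\lambda t}Q_t-e^{\lambda s}Q_s,\qquad\hbox{where }Dm=\sum_{p,q}c_{pq}\,\partial_\lambda^p\big((-\lambda)^qm\big).
$$
Insert \eqref{Local} in this identity. Since $e^{-\lambda t}D(e^{\lambda t}m_t)\in\M$, and likewise for $s$, Lemma \ref{Lem-Field} gives $D(e^{\lambda t}m_t)=e^{\lambda t}Q_t$, which is entire.

Let $P$ be the largest $p$ occurring in \eqref{Holo}. The leading coefficient of $D$ is the non-zero polynomial $\sum_qc_{Pq}(-\lambda)^q$. Away from its roots, a pole of $m_t$ of order $n$ would produce a pole of $D(e^{\lambda t}m_t)$ of order $n+P$. Hence $m_t$ has finitely many poles.

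There is thus a non-zero polynomial $Q$ such that $Qm_0$ and $Qm_T$ are entire. By Lemma \ref{Lem-Field}, $(Q,Qm_0,Qm_T)$ solves \eqref{Rel} in $\E$. Lemma \ref{Lem-ODE} and the density of Gevrey test functions give $Q(-\partial_t)\varphi=0$ in $\mathscr D'(0,T)$. So $\varphi$ is an exponential polynomial on the whole interval.
\end{proof}

\subsection{Example 2. Periodic weights}

\begin{theorem}\label{Thm-Per}
Let $\varphi(t)=\sum_{n\in\Z}c_ne^{2i\pi nt/\tau}$, with $(c_n)\in\ell^2(\Z)$ and $0<\tau<T$. Then $\varphi$ is admissible if and only if
\begin{equation}\label{Muntz}
\sum_{n\neq0,\ c_n\ne0}|n|^{-1/2}=\infty.
\end{equation}
\end{theorem}

For $T>2\pi$, Riemann's function $\sum n^{-2}\sin(n^2t)$ is thus admissible in every geometry, while the nowhere differentiable function $\sum2^{-n/2}\cos(2^nt)$ is admissible in none.

The following two lemmas will also serve in Example 3.

\begin{lemma}\label{Lem-Series}
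Let $\varphi=\sum c_je^{-\lambda_jt}$ in $L^2(0,T)$, with distinct $\lambda_j$, $\Re\lambda_j\ge0$ and $\sup_{\lambda\in\C}\sum|c_j|(1+|\lambda-\lambda_j|)^{-1}<\infty$. Then $\ell(\varphi)\le R(\{\lambda_j\})$.
\end{lemma}

\begin{proof}
Let $F\in\P_a\setminus\{0\}$ vanish at all the $\lambda_j$. For $t\in\{0,T\}$, put
$$
G_t(\lambda)=\sum_j c_je^{-\lambda_jt}\frac{F(\lambda)}{\lambda-\lambda_j}.
$$
By \eqref{Divide}, the series converges absolutely with locally bounded partial sums, and $G_t\in\P_a$. Termwise integration gives \eqref{Rel}.
\end{proof}

\begin{lemma}\label{Lem-Res}
If $(A+p^2)^{-1}w=0$ in $\omega$ for all $p$ in an open subinterval of $(0,\infty)$, then $w=0$.
\end{lemma}

\begin{proof}
The meromorphic function $\lambda\mapsto((A-\lambda)^{-1}w)|_\omega$ vanishes identically. Taking residues, each eigenprojection of $w$ vanishes in $\omega$, hence in $\Omega$.
\end{proof}

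\begin{proof}[Proof of Theorem \ref{Thm-Per}]
Enumerate as $(\lambda_j)$ the numbers $-2i\pi n/\tau$ with $c_n\ne0$.

Assume first that the series in \eqref{Muntz} converges. For $J$ large and $j>J$, put $\varepsilon_j=(3/|\lambda_j|)^{1/2}$, and define
$$
F(k^2)=\prod_{j\le J}(k^2-\lambda_j)\ \prod_{j>J}\Big(1-\frac{k^2}{\lambda_j}\Big)\Big(\frac{\sin\varepsilon_jk}{\varepsilon_jk}\Big)^2.
$$
The product converges locally uniformly, and $F\not\equiv0$. For real $x$ we have $(1+x^2/3)\sin^2x\le x^2$. This follows from the Laurent series of $1/\sin^2x$ if $|x|<\pi$, and is obvious otherwise. Each factor of index $j>J$ is therefore bounded by $1$ on $\R$, and hence by $e^{2\varepsilon_j|\Im k|}$ on $\C$. Letting $J\to\infty$, we get $R(\{\lambda_j\})=0$. Lemma \ref{Lem-Series} applies by the Cauchy--Schwarz inequality. So $\ell(\varphi)=0$, and $\varphi$ is not admissible.

Assume now \eqref{Muntz}, and let $z$ solve \eqref{Adj} and vanish in $(0,T)\times\omega$. The function $z(\cdot+\tau)-z$ solves the free heat equation on $(0,T-\tau)$ and vanishes in $\omega$. Hence $z(\tau)=z(0)$. For $\lambda=-2i\pi n/\tau$, it follows that
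$$
(A-\lambda)\int_0^\tau e^{\lambda t}z(t)\,dt=\tau c_nw.
$$
Thus $(A-\lambda_j)^{-1}w=0$ in $\omega$ for all $j$.

For $g\in L^2(\omega)$, the function $p\mapsto((A+p^2)^{-1}w,g)$ is holomorphic and bounded in $\{\Re p>1\}$, since $|\mu+p^2|\ge(\Re p)^2$ for $\mu\geq0$. It vanishes at the points $p_j=\sqrt{-\lambda_j}$ of that half-plane, which have arguments $\pm\pi/4$. By \eqref{Muntz}, these points violate the Blaschke condition. The function is therefore zero for every $g$, and Lemma \ref{Lem-Res} gives $w=0$.
\end{proof}

\subsection{Example 3. Superpositions of decaying exponentials}

\begin{theorem}\label{Thm-Lap}
Let $\varphi(t)=\int e^{-\lambda t}\,d\nu(\lambda)$, where $\nu$ is a finite signed measure on $[0,\infty)$ with support $\Lambda$.
\begin{itemize}
\item[(i)] We have $\ell(\varphi)=R(\Lambda)$. If the cardinality of $\Lambda\cap[0,r]$ is not $O(\sqrt r)$ as $r\to\infty$, then $\varphi$ is admissible.
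\item[(ii)] Let $\Lambda=\{k_j^2\}_{j\ge1}$, where $k_1>0$, $\inf(k_{j+1}-k_j)>0$ and $k_j=\pi j/a+O(1)$. If $2a<T_{AC}$, then $\varphi$ is not admissible. If $2a>T_{AC}$, then $\varphi$ is admissible provided that $T_{EC}<\infty$, or that
\begin{equation}\label{NR}
\inf_i|\mu_i-k_j^2|\ge j^{-N}\quad\hbox{for some }N\hbox{ and all large }j.
\end{equation}
For given $\Lambda$ and $\Omega$, condition \eqref{NR} holds in $r\Omega$ for almost every $r>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Suppose that \eqref{Rel} has a solution in $\E$. Lemma \ref{Lem-ODE} and integration by parts give $\int F(\lambda)e^{-\lambda t}d\nu(\lambda)=0$ for $t\in(0,T)$, hence for all $t>0$ by analyticity. So $F\nu=0$, and $F$ vanishes on $\Lambda$. This proves $\ell(\varphi)\ge R(\Lambda)$. With Jensen's formula and Theorem \ref{Thm-Any}, it also proves the second claim. Finally, if $R(\Lambda)<\infty$, then $\nu$ is atomic with summable masses, and Lemma \ref{Lem-Series} gives $\ell(\varphi)\le R(\Lambda)$.

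\smallskip
(ii) Here $\ell(\varphi)=a$, so the first claim follows from Theorem \ref{Thm-Geom}(i). Let $2a>T_{AC}$, and write $\varphi=\sum c_je^{-k_j^2t}$ with $c_j\ne0$. Suppose that $(z_0,w)$ is a counterexample to \eqref{UC}.

The formula $z(t)=e^{-tA}z_0+t\int_0^1\varphi(\theta t)e^{-(1-\theta)tA}w\,d\theta$ extends $z$ holomorphically to $\{\Re t>0\}$. Thus $z$ vanishes in $\omega$ for all $t>0$. So does
$$
Z(\lambda)=\int_0^\infty e^{\lambda t}z(t)\,dt=(A-\lambda)^{-1}\Big(z_0+\sum_j\frac{c_j}{k_j^2-\lambda}\,w\Big),
$$
first for $\Re\lambda<0$, and then as a $\mathscr D(A)$-valued meromorphic function on $\C$. It has a pole at each $k_j^2$, because $(A-\lambda)Z$ has one. This pole is simple, since otherwise the leading Laurent coefficient would be an eigenfunction vanishing in $\omega$. The residues provide $v_j\in\mathscr D(A)$ with
$$
(A-k_j^2)v_j=w,\qquad v_j=0\hbox{ in }\omega.
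$$

The norms $\|v_j\|$ grow at most polynomially. This is clear under \eqref{NR}. If $T_{EC}<\infty$, apply \eqref{Obs} to $v_j$, with any $S>T_{EC}/2$. We may subtract $\cos(sk_j)v_j$ in the observation, and $|\cos(s\sqrt\mu)-\cos(sk_j)|\le s^2|\mu-k_j^2|/2$ for $\mu\geq0$. This gives $\|v_j\|\le C\|w\|$.

Fix $b\in(T_{AC}/2,a)$, and set $k_{-j}=-k_j$ and $v_{-j}=v_j$. By \cite[Theorem I]{DS}, if $(\kappa_n)_{n\in\Z}$ is a separated real sequence with $\kappa_n=\pi n/a+O(1)$, then $(e^{i\kappa_ns})$ is a frame of $L^2(-b,b)$. After reindexing, this applies to $(k_j)_{j\neq0,1}$. Hence $e^{ik_1s}$ is, on $(-b,b)$, a combination of the other exponentials with $\ell^2$ coefficients. Convolve this relation with a narrow smooth bump whose Fourier transform does not vanish at $k_1$. We get rapidly decreasing coefficients $\beta_j$, with $\beta_1\ne0$, such that
$$
\gamma(s)=\sum_{j\neq0}\beta_je^{ik_js}\quad\hbox{vanishes on }(-b',b'),\hbox{ for some }b'>T_{AC}/2.
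$$

The function $U(s)=\sum\beta_je^{ik_js}v_j$ is smooth with values in $\mathscr D(A)$, and is bounded together with its derivatives. It vanishes in $\R\times\omega$ and solves $U''+AU=\gamma w$. A free wave that vanishes in $\omega$ during a time larger than $T_{AC}$ is zero, by the Holmgren--John theorem (see \cite{LL}). Therefore $U(0)=U'(0)=0$, and for $p>0$,
$$
(A+p^2)\int_0^\infty e^{-ps}U(s)\,ds=\Big(\sum_j\frac{\beta_j}{p-ik_j}\Big)w.
$$
The scalar factor is a non-zero meromorphic function. Lemma \ref{Lem-Res} gives $w=0$, a contradiction.

Finally, the eigenvalues of $r\Omega$ are $x\mu_i$, where $x=r^{-2}$. Let $x$ range over a compact subinterval of $(0,\infty)$. By Weyl's bound, the set where $\inf_i|x\mu_i-k_j^2|<j^{-N}$ is covered by $O(j^d)$ intervals of length at most $2j^{-N}/\mu_1$. The Borel--Cantelli lemma, with $N=d+2$, proves the last claim.
\end{proof}

\section{Further comments}\label{Sec-Further}

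\subsection{Reaching zero exactly}

Suppose that $\varphi(\delta+\cdot)$ is admissible on $(0,T-\delta)$ for some $\delta\in(0,T)$. Then one can impose $y(T)=0$ and still approximate any average. Indeed, a control on $(0,T-\delta)$ makes $y(T-\delta)$ small and $\int_0^{T-\delta}\varphi(T-t)y(t)\,dt$ close to the target. A null control \cite{LR} on $(T-\delta,T)$ then changes the average by at most $C\|y(T-\delta)\|_H$. This applies to all the weights shown to be admissible in Section \ref{Sec-Ex}, since the sufficient conditions given there persist under small shifts.

\subsection{Open problems}

We do not know whether $T_{AC}$ is the exact threshold for every weight. Theorem \ref{Thm-Lap}(ii) uses both the regular spacing of the $k_j$ and a polynomial bound on the $v_j$, and it would be interesting to remove either assumption. When $T_{EC}=\infty$, we do not know whether $\ell(\varphi)=\infty$ implies admissibility, because Theorem \ref{Thm-Any} gives a solution of \eqref{Rel} in $\E$ rather than in some $\P_a$.

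\end{document}
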